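# UnSum: A Sharp Threshold for Recovering Client Data from Aggregated Embeddings in Split Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In split vertical federated learning (VFL), clients holding different features of the same samples run local networks, and a server trains on the sum of their embeddings. Protocols such as FedVS hide the summands. This paper determines what the sums reveal during training, and when. Let $d$ be the total number of features and $h<d$ the embedding dimension. We prove that after $\lceil d/h\rceil$ epochs of mini-batch SGD, plus a number of rounds independent of the dataset size, the sums determine the *entire dataset* up to the symmetries of the client networks. For multilayer perceptrons of any depth with standard smooth activations, each client's data is determined up to an orthogonal map. For the nonlinear polynomial networks of FedVS, every feature is determined up to sign and order. The server needs no auxiliary data or client weights, and the batch size may be one. The result is information-theoretic, and holds for almost every dataset, initialization and sequence of server gradients. For a cyclic batch order, the threshold is exact up to an additive constant in the number of rounds. The key idea is that redundant rounds force any two explanations of the server's view to differ by a rigid motion of parameter space.

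## 1. Introduction

Vertical federated learning (VFL) lets organizations that hold different features of a common set of samples train one model. In split VFL (Ceballos et al., 2020), each client maps its features to an embedding with a private network. A server combines the embeddings, evaluates a central model and returns gradients, which the clients use to update their networks.

Individual embeddings are vulnerable to inversion attacks (Erdoğan et al., 2022). A natural defense is to reveal only their sum. Li, Yao and Liu (2023) developed this approach in FedVS, which uses coded secret sharing to deliver the sum losslessly despite straggling clients. Their guarantee against the server (Theorem 5.3 there) concerns one client's coded upload. It does not address the decoded sums, which the server collects in every round under any lossless aggregation protocol.

There are reasons to expect the sums to be safe. Each has fewer coordinates than the sample that produced it, and mixes the contributions of all clients. The weights are unknown and change after every batch, so the server may see each model on a single, unknown input. This leads to the following question:

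*What do the aggregated embeddings of split VFL reveal to a passive server, and after how much training?*

We show that they reveal everything except the symmetries of the client networks, and we locate the time at which this happens. With $d$ features and embedding dimension $h<d$, all samples are determined after $\lceil d/h\rceil$ epochs and a constant number of further rounds. For a cyclic batch order, they are not determined a constant number of rounds before the end of that epoch. Both constants depend only on the architecture. For multilayer perceptrons (MLPs), the server can also separate the sum into the clients' individual embeddings, however many clients there are.

The theorem concerns an adversary with unbounded computation, as information-theoretic privacy does. It assumes that the data, the initial weights and the server's gradients have a joint density. The gradient condition holds when the server adds arbitrarily small continuous noise. We also verify it for a noiseless, honest server with a sufficiently wide central model.

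### Related works

**Feature inference in VFL.** Existing attacks use knowledge of the trained model (Luo et al., 2021), heuristic inversion (Erdoğan et al., 2022), or a malicious server with auxiliary data (Pasquini et al., 2021). Closest to this paper, Ye et al. (2022) observe that rotating a client's data and first-layer weights leaves the server's view unchanged. They then recover binary features from a linear client. We prove that, for smooth MLPs, such rotations and the ordering of the clients are the *only* ambiguity, even under aggregation.

**Identifiability of networks.** Fefferman (1994) recovers a tanh network from its input–output map, and Grohs and Trödler (2026) give finite-sample results with known inputs. For unknown inputs, Ahuja et al. (2023) treat polynomial decoders with full-rank coefficient matrices. Lachapelle et al. (2023) treat sums of networks with at least $d+\sum_n d_n(d_n+1)/2$ outputs, where $d_n$ are the block sizes. These results observe one fixed map on many inputs. Mini-batch training need not provide such observations, and our proof uses the training dynamics instead.

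**Control theory and rigidity.** We build on three ideas. Generic experiments distinguish analytic systems that can be distinguished at all (Sussmann, 1979; Sontag, 2002). Gradient control systems with equal behavior are isometric under suitable conditions (Cortés et al., 2005). In generic rigidity, redundant measurements can turn local uniqueness into global uniqueness (Connelly, 2005; Tanigawa, 2015). A direct use of Sontag's bound would need a number of separate experiments proportional to the number of unknowns. Here one training run suffices, and when $h$ divides $d$ and batches are bounded, it contains only a constant number of observations more than there are unknowns.

## 2. Background and Motivations

### 2.1. Split VFL with aggregated embeddings

There are $N$ clients and $M$ samples $X=(x^{(1)},\dots,x^{(M)})$. A sample is a vector $x=(x_1,\dots,x_N)\in\mathbb R^d$, of which client $n$ holds $x_n\in\mathbb R^{d_n}$. The aggregated embedding is

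$$f(x;\theta)=\sum_{n=1}^N g_n(x_n;\theta_n)\in\mathbb R^h,$$

where $\theta\in\mathbb R^p$ collects all client parameters. We assume that $f$ is real-analytic, and write $J=\partial_\theta f\in\mathbb R^{h\times p}$.

In round $t$, the server learns $H_{t,s}=f(x^{(s)};\theta^t)$ for each $s$ in a nonempty batch $\mathcal B_t$. It returns vectors $u_{t,s}\in\mathbb R^h$, and the clients update

$$\theta^{t+1}=\theta^t-\sum_{s\in\mathcal B_t}J(x^{(s)};\theta^t)^\top u_{t,s}.\tag{1}$$

The common learning rate and all averaging factors are absorbed into $u_{t,s}$. If $j$ bias vectors are added directly to the output, we replace their sum by $\sqrt j\,c$ for one parameter $c\in\mathbb R^h$. This changes neither the embeddings nor their evolution.

### 2.2. The privacy challenge

The private input is $z=(X,\theta^1)\in\mathbb R^{Md+p}$. Let $\Psi_t(z,u)$ be the list of embeddings from rounds $1,\dots,t$. It is analytic in $(z,u)$, and depends only on gradients returned *before* round $t$.

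**Threat model.** The server knows the architecture, the batches, the aggregated embeddings and its own gradients $u$. It knows no sample and no client weight, and it colludes with no client. After $T$ rounds, an *explanation* of its view is any $\hat z=(\hat X,\hat\theta^1)$ with

$$\Psi_T(\hat z,u)=\Psi_T(z,u).\tag{2}$$

We write $\hat\theta^t$ for the states obtained from $\hat z$ by (1). Explanations are not assumed to be generic or close to $z$. Our goal is to describe all of them.

## 3. Preliminaries

**Symmetries.** A *rigid motion* is a map $\psi(\theta)=Q\theta+q$ with $Q$ orthogonal. A *symmetry* is a pair $(\gamma,\psi)$, with $\gamma$ an affine bijection of $\mathbb R^d$ and $\psi$ a rigid motion, such that

$$f(\gamma x;\psi\theta)=f(x;\theta)\quad\text{for all }x,\theta.$$

Differentiating gives $J(\gamma x;\psi\theta)^\top=QJ(x;\theta)^\top$. Hence symmetries commute with (1) and preserve all embeddings. No amount of training removes this ambiguity.

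**Client networks.** We consider two classes.

- *Smooth MLPs.* Each $g_n$ has at least one hidden layer, biases and a linear output layer. Its hidden widths are at least $\min(h,d_n)$. The activation $\sigma$ is real-analytic and has different limits, possibly infinite, at $\pm\infty$. It satisfies no nontrivial relation $\alpha\sigma+P_1\sigma'+P_2=0$ with $\alpha\in\mathbb R$ and polynomials $P_1,P_2$. Tanh, sigmoid, softplus, SiLU and GELU qualify (Appendix B.1).
- *Polynomial networks (PNs)*, as in FedVS, with a common degree $D\ge2$. Here $f(x;W)=W^\top\phi(x)$, where $\phi(x)\in\mathbb R^{dD+1}$ lists a nonzero constant and the powers $1,\dots,D$ of every scalar feature.

**Batch schedules.** Training proceeds in epochs, and the batches of each epoch partition $[M]$. Let $T_e$ be the last round of epoch $e$, and $t_e(s)$ the round in which that epoch uses sample $s$. Given integers $r\ge2$ and $k\ge p$, put

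$$T_*=T_r+6k(kd+1).$$

The *gaps* of $s$ are the intervals $t_e(s)\le t<t_{e+1}(s)$ for $1\le e<r$. A set $\mathcal D$ *resolves* $s$ if every gap of $s$ uses at least $k$ distinct members of $\mathcal D$. A *seed* is a set of $k$ samples that grows to $[M]$ by repeatedly adding a sample that the current set resolves. The schedule is *mixing* if every $2k$ consecutive rounds in $(T_r,T_*]$ contain a seed. Both standard schedules have this property, as shown in Appendix C.

**Lemma 3.1 (Standard schedules).** *A cyclic schedule, which repeats one sequence of batches, is mixing whenever $M\ge k$. Random reshuffling with a fixed batch size is mixing with probability tending to one as $M\to\infty$.*

**Analytic maps.** A nonzero analytic function on a Euclidean space vanishes only on a null set. Thus a Jacobian attains its maximal rank on an open set of full measure. Also, an analytic map that is a submersion at one point pulls null sets back to null sets. The next lemma lets us differentiate an arbitrary explanation.

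**Lemma 3.2 (Local sections).** *Let $Z\subset\mathbb R^a\times\mathbb R^b$ be the zero set of an analytic map. For almost every $w\in\mathbb R^a$ and every $y$ with $(w,y)\in Z$, there is an analytic map $\zeta$, defined near $w$, with $\zeta(w)=y$ and with graph contained in $Z$.*

*Proof.* A real-analytic set is a countable union of analytic submanifolds (Bierstone and Milman, 1988, §2). By Sard's theorem, almost every $w$ is a regular value of the projection to $\mathbb R^a$ on each of them. A submersion has a local analytic section through each point. ∎

## 4. Attack Description

### 4.1. Overview

UnSum records the training run and solves (2) offline.

> **Algorithm 1: UnSum**
> 1. Follow the training protocol, storing all $H_{t,s}$ and $u_{t,s}$.
> 2. After round $T_*$, find any $\hat z$ satisfying (2).
> 3. Output $\hat X$ and the client models $\hat\theta^t$.

The difficulty is to prove that (2) has no false solutions. Counting equations cannot do this. For example, when $h$ divides $d$, most samples may contribute exactly $d$ nonlinear equations in $d$ unknowns, and such systems can have several solutions.

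### 4.2. Excluding false explanations

**Finding a redundant window.** After $r$ epochs, the embeddings leave a bounded number of local degrees of freedom in $z$. Some later window of $6k$ rounds must therefore remove none. Every explanation then agrees with the truth for *all* gradients that the server could have sent in this window.

**Recovering the geometry.** These hypothetical gradients move the model through an open set and measure inner products between gradients. The two parameter spaces must therefore be related by a rigid motion. This identifies a seed and one model state, up to a symmetry.

**Unwinding the training.** We then go backward, one round at a time. The embeddings up to round $t$ and the samples already identified determine $z$ locally, and neither depends on the gradient $u_t$. Agreement on $\theta^{t+1}$ for generic $u_t$ forces agreement on $\theta^t$ and on the batch $\mathcal B_t$. The newly identified samples compensate for the embeddings dropped at the next step.

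## 5. Theoretical Analyses

### 5.1. Reconstruction analysis

We state the main theorem for any architecture satisfying four assumptions, and then verify them for MLPs and PNs.

**Assumption 1 (No redundant parameters):** For some $\theta$, the $p$ columns of $J(\cdot\,;\theta)$ are linearly independent as functions of $x$.

**Assumption 2 ($r$ models see all features):** For some $x$ and some $r$ parameter vectors, the $r$ matrices $\partial_x f$ stack to a matrix of rank $d$.

**Assumption 3 (Gradients identify samples):** For almost every $(x,\theta)$, the equality $J(\hat x;\theta)=J(x;\theta)$ implies $\hat x=x$.

**Assumption 4 ($k$ samples detect symmetries):** The following holds for almost every $(x^{(1)},\dots,x^{(k)})$. If a rigid motion $\psi$ and points $\hat x^{(s)}$ satisfy $f(\hat x^{(s)};\psi\theta)=f(x^{(s)};\theta)$ for all $\theta$ and $s\le k$, then there is a symmetry $(\gamma,\psi)$ with $\hat x^{(s)}=\gamma x^{(s)}$ for all $s\le k$.

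**Theorem 5.1 (Reconstruction from aggregated embeddings).** *Suppose that Assumptions 1–4 hold, the schedule is mixing and $T\ge T_*$. For almost every $(z,u)$ and every explanation $\hat z$, there is a symmetry $(\gamma,\psi)$ such that*

$$\hat x^{(s)}=\gamma x^{(s)}\ \text{ for all }s\in[M],\qquad \hat\theta^t=\psi\theta^t\ \text{ for all }t>T_1.$$

The proof is in Appendix A.

**Theorem 5.2 (MLPs and PNs).** *Let $r=\max(2,\lceil d/h\rceil)$.*

1. *Smooth MLPs satisfy Assumptions 1–4 with $k=p$. Every symmetry has the form $(\gamma x)_n=U_nx_{\pi(n)}$, with orthogonal matrices $U_n$ and a permutation $\pi$ of the clients.*
2. *PNs satisfy Assumptions 1–4 with $k=\max(p,(dD+1)^2)$. In every symmetry, $\gamma$ is a signed permutation of the $d$ features.*

The proof is in Appendix B.

For MLPs, the server thus learns all inner products $\langle x_n^{(s)},x_n^{(s')}\rangle$ separately for each client, up to relabeling the clients. Since $\gamma$ acts blockwise, the summands of $f(\gamma x;\psi\theta)$ and $f(x;\theta)$ agree up to vectors independent of $x$. So the individual embeddings after the first epoch are determined too, up to one offset per client and round. For PNs, the server learns the values of every feature column, up to one sign per column and the order of the columns.

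### 5.2. Threshold analysis

Let $V=\sum_{t\le T}|\mathcal B_t|$ be the number of embeddings seen by the server.

**Theorem 5.3 (No earlier reconstruction).** *Let $r=\lceil d/h\rceil$ and $\Delta=rp+d^2+d$. Suppose that either*

1. *$Vh<Md-d^2-d$; or*
2. *the schedule is cyclic, an epoch has at least $\Delta$ rounds, and $T\le T_r-\Delta$.*

*Then for almost every $(z,u)$ there is a continuum of explanations whose data are not an affine image of $X$.*

*Proof.* At almost every point, an analytic map has locally constant rank. Its local fiber then has dimension at least the number of unknowns minus the number of equations. The affine images of $X$ form a linear space of dimension at most $d^2+d$. It suffices to find a fiber of larger dimension.

In case 1, fix $\theta^1$ and vary $X$. The fiber has dimension at least $Md-Vh>d^2+d$.

In case 2, vary only the $m\ge\Delta$ samples in the last $\Delta$ batches of the cycle. Require that their embeddings in the first $r-1$ epochs stay fixed, as well as the states at the start of epochs $2,\dots,r$. All other samples precede them in each epoch, so these requirements preserve $\Psi_T$. Since $(r-1)h\le d-1$, the fiber has dimension at least

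$$md-m(r-1)h-(r-1)p\ge m-(r-1)p>d^2+d.\qquad∎$$

Fix an MLP or PN architecture with $h<d$, and let the number of batches grow. For a cyclic schedule, Theorems 5.1–5.3 place the reconstruction time at

$$T_{\lceil d/h\rceil}\pm O(1)\ \text{ rounds}.$$

For random reshuffling with a fixed batch size, the same holds with high probability when $h$ divides $d$. Otherwise the bounds are $d/h$ and $\lceil d/h\rceil$ epochs, again up to $O(1)$ rounds. The constant $6k(kd+1)$ is not optimized, and is large for models of practical size.

### 5.3. Analysis of honest servers

Theorem 5.1 holds with probability one whenever $(z,u)$ has a density. If $z$ has a density, this is the case for any server that adds independent Gaussian noise of any positive variance to its gradients. A wide central model needs no noise.

**Theorem 5.4 (Noiseless honest training).** *Suppose that Assumptions 1 and 2 hold. Let the central model have one hidden layer of at least $(h+1)V$ neurons, with an analytic nonpolynomial activation. Let it be trained by SGD on the softmax cross-entropy loss, with at least two classes and arbitrary labels. For all but countably many server learning rates, if $z$ and the server's initial weights have a joint density, then so does $(z,u)$.*

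The proof is in Appendix D.

**Finite precision.** Suppose the server minimizes the squared residual of (2) over a compact set containing $z$. As its recorded embeddings and gradients tend to the exact ones, continuity makes every limit point of its estimates an explanation. Hence, under Theorem 5.1, its error up to symmetry tends to zero as quantization is refined. We do not bound the precision required.

## 6. Conclusion

Under the conditions above, lossless embedding aggregation delays exact reconstruction for about $d/h$ epochs. After that, the server's view determines the data up to the symmetries of the client networks. The result applies to every protocol that delivers the sums, whatever its cryptography. We have not given an efficient algorithm for solving (2). ReLU networks, discrete features and narrow noiseless servers also remain open.

# Appendix

## A. Proof of Theorem 5.1

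We may take $T=T_*$. For a set $S$ of samples, let $J_S(\theta)$ stack the matrices $J(x^{(s)};\theta)$ for $s\in S$.

At the parameter of Assumption 1, any nonzero kernel of $J_S$ can be made smaller by adding a suitable sample. So $J_S$ has rank $p$ for almost every $(X,\theta)$ when $|S|\ge p$. The map $(z,u)\mapsto(X,\theta^t)$ is a submersion at $u=0$, where $\theta^t=\theta^1$. Hence, for almost every $(z,u)$,

$$\operatorname{rank}J_S(\theta^t)=p\quad\text{for all }t\text{ and all }S\text{ with }|S|\ge p.\tag{3}$$

For the same reason, we may assume that Assumption 3 applies to every $(x^{(s)},\theta^t)$, and Assumption 4 to every set of $k$ samples.

**Lemma A.1 (Local recovery).** *Let $\mathcal K\subset[M]$ contain a seed. Suppose that $t\ge T_1$ and that $t_r(s)\le t$ for all $s\notin\mathcal K$. Then*

$$\Lambda(z,u)=\big(\Psi_t(z,u),\,(x^{(s)})_{s\in\mathcal K}\big)$$

*has injective derivative in $z$ for almost every $(z,u)$.*

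*Proof.* For $\mathcal D\subset[M]$, let $\Lambda^{\mathcal D}$ be the corresponding map for the system in which all samples outside $\mathcal D$ are deleted. We show that its derivative in $(X_{\mathcal D},\theta^1)$ is injective at one point, and hence almost everywhere, as $\mathcal D$ grows from the seed to $[M]$.

When $\mathcal D$ is the seed, its samples are coordinates of $\Lambda^{\mathcal D}$. At $u=0$, the first-epoch embeddings have derivative $J_{\mathcal D}(\theta^1)$ in $\theta^1$, which generically has rank $p$. This proves the base case.

Suppose the claim holds for $\mathcal D$, and $\mathcal D$ resolves $s\notin\mathcal D$. Add $s$ with all its gradients set to zero. It then affects no state and no other embedding, so the new derivative is block triangular. It remains to show that the new coordinates have injective derivative in $x^{(s)}$. This is immediate if $s\in\mathcal K$.

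If $s\notin\mathcal K$, its first $r$ embeddings are available. Consider the map that sends the data, the initial state and the gradients of $\mathcal D$ to

$$\big(x^{(s)},\theta^{t_1(s)},\dots,\theta^{t_r(s)}\big).$$

At $u=0$ and generic $z$ it is a submersion. Indeed, $\theta^1$ controls the first state, and the gradients in each gap control the next state difference, by (3). By Assumption 2, the $r$ matrices $\partial_xf(x^{(s)};\theta^{t_e(s)})$ therefore stack to rank $d$ almost everywhere. Choosing a point at which the induction hypothesis also holds completes the step. ∎

**Lemma A.2 (Redundant window).** *There is a round $\tau\in[T_r,T_*-6k]$, depending only on the architecture and schedule, with the following property. For almost every $(z,u)$ and every explanation $\hat z$,*

$$\Psi_{\tau+6k}(\hat z,v)=\Psi_{\tau+6k}(z,v)\tag{4}$$

*for all gradient sequences $v$ that agree with $u$ in rounds $1,\dots,\tau$.*

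*Proof.* Let $\rho_t$ be the maximal rank of $\partial_z\Psi_t$. It is nondecreasing and at most $Md+p$. Lemma A.1, applied with $\mathcal K$ a seed, gives $\rho_{T_r}\ge Md+p-kd$. Among the next $kd+1$ windows of $6k$ rounds, one has no increase. Choose $\tau$ accordingly, so that $\rho_\tau=\rho_{\tau+6k}$.

For almost every $(z,u)$, both ranks are attained at $(z,u)$, and Lemma 3.2 applies to (2). It gives a local analytic map $\zeta$ with $\zeta(z,u)=\hat z$ and

$$\Psi_T(\zeta(z',v),v)=\Psi_T(z',v).\tag{5}$$

Differentiating in $z'$ shows that $\partial_z\Psi_t(\hat z,u)$ has rank at least $\rho_t$ for $t\in\{\tau,\tau+6k\}$. By maximality, both ranks equal $\rho_\tau$ throughout a neighborhood of $(\hat z,u)$. The two kernels are nested, so in that neighborhood

$$\ker\partial_z\Psi_\tau=\ker\partial_z\Psi_{\tau+6k}.\tag{6}$$

Let $v$ be close to $u$ and agree with it up to round $\tau$. By (5), the path $\lambda\mapsto\zeta(z,u+\lambda(v-u))$, $0\le\lambda\le1$, lies in a level set of $\Psi_\tau(\cdot,u)=\Psi_\tau(\cdot,v)$. By (6), $\Psi_{\tau+6k}(\cdot,v)$ is constant along it. Therefore

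$$\Psi_{\tau+6k}(\hat z,v)=\Psi_{\tau+6k}(\zeta(z,v),v)=\Psi_{\tau+6k}(z,v).$$

Analyticity extends this equality to all $v$ in the statement. ∎

Split rounds $\tau+1,\dots,\tau+6k$ into three consecutive parts of $2k$ rounds. Let $S_1,S_2,S_3$ be their sample sets, each of which contains a seed.

**Lemma A.3 (Isometry).** *If (3) and (4) hold, there is a rigid motion $\psi$ with $\psi\theta^{\tau+1}=\hat\theta^{\tau+1}$ and*

$$f(\hat x^{(s)};\psi\theta)=f(x^{(s)};\theta)\quad\text{for all }\theta\in\mathbb R^p,\ s\in S_2\cup S_3.\tag{7}$$

*Proof.* Use arbitrary gradients $w$ in the first part and zero gradients afterwards. Let $A(w)$ and $\hat A(w)$ be the resulting states of the two systems. By (3), $A$ is a submersion at $w=0$. Choose an analytic right inverse $\omega$ of $A$ on a small ball around $\theta^{\tau+1}$, with $\omega(\theta^{\tau+1})=0$, and put $\psi=\hat A\circ\omega$. Then $\psi\theta^{\tau+1}=\hat\theta^{\tau+1}$, and (4) gives (7) on this ball.

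Write $\hat J_S$ for the stacked Jacobian of the hatted samples at $\psi\theta$. Differentiating (7) yields

$$\hat J_{S_i}\,D\psi=J_{S_i},\qquad i=2,3.$$

After shrinking the ball, both right sides have rank $p$, so $D\psi$ is invertible.

Now differentiate the embeddings of the third part with respect to the gradients of the second part, at zero. By (4),

$$J_{S_3}J_{S_2}^\top=\hat J_{S_3}\hat J_{S_2}^\top=J_{S_3}(D\psi^\top D\psi)^{-1}J_{S_2}^\top.$$

Both stacked Jacobians are injective, so $D\psi^\top D\psi=I$. A smooth map on a ball with orthogonal derivative is the restriction of a rigid motion. With this extension of $\psi$, (7) holds everywhere by analyticity. ∎

**Proof of Theorem 5.1.** Fix a seed $\mathcal A\subset S_3$. By Lemma A.3 and Assumption 4, there is a symmetry that maps $x^{(s)}$ to $\hat x^{(s)}$ for $s\in\mathcal A$, and $\theta^{\tau+1}$ to $\hat\theta^{\tau+1}$. Apply its inverse to $\hat z$. The result is again an explanation, so we may assume that

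$$\hat x^{(s)}=x^{(s)}\ \ (s\in\mathcal A),\qquad\hat\theta^{\tau+1}=\theta^{\tau+1}.$$

For $T_1\le t\le\tau$, put $\mathcal K_t=\mathcal A\cup\mathcal B_{t+1}\cup\dots\cup\mathcal B_\tau$. Let $Z_t$ be the analytic set of triples $(z,u,\hat z)$ that satisfy (2) and

$$\hat x^{(s)}=x^{(s)}\ \ (s\in\mathcal K_t),\qquad\hat\theta^{t+1}=\theta^{t+1}.$$

Our triple lies in $Z_\tau$. We claim that, for almost every $(z,u)$ and all $t>T_1$, membership in $Z_t$ implies membership in $Z_{t-1}$.

Since $\tau\ge T_r$, every $s\notin\mathcal K_t$ has $t_r(s)\le t$. Thus Lemma A.1 applies to $\Lambda=(\Psi_t,X_{\mathcal K_t})$. Lemma 3.2, applied to $Z_t$, gives a local section $\zeta$ through $\hat z$, and

$$\Lambda(\zeta(z',v),v)=\Lambda(z',v).$$

Differentiating in $z'$ shows that $\partial_z\Lambda$ has full column rank at the points $(\zeta(z',v),v)$ near $(\hat z,u)$. The map $\Lambda$ does not depend on the gradients $v_t$ of round $t$. Differentiating in $v_t$ therefore gives $\partial\zeta/\partial v_t=0$.

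So the same $\hat z$ stays in $Z_t$ when $v_t$ varies near $u_t$. The equality of the states in round $t+1$ reads

$$\hat\theta^t-\sum_{s\in\mathcal B_t}J(\hat x^{(s)};\hat\theta^t)^\top v_{t,s}=\theta^t-\sum_{s\in\mathcal B_t}J(x^{(s)};\theta^t)^\top v_{t,s}.$$

Both sides are affine in $v_t$ and agree on an open set. Hence $\hat\theta^t=\theta^t$, and $J(\hat x^{(s)};\theta^t)=J(x^{(s)};\theta^t)$ for all $s\in\mathcal B_t$. Assumption 3 gives $\hat x^{(s)}=x^{(s)}$ on $\mathcal B_t$, which proves the claim.

Only finitely many null sets have been discarded, and the induction reaches $Z_{T_1}$. As $r\ge2$, the set $\mathcal K_{T_1}$ contains the whole second epoch. Thus $\hat X=X$ and $\hat\theta^{T_1+1}=\theta^{T_1+1}$. By (1), all later states agree. ∎

## B. Proof of Theorem 5.2

### B.1. Activations and Assumptions 1–3 for MLPs

**Activations.** The five listed activations have different limits at $\pm\infty$. Suppose that $\alpha\sigma+P_1\sigma'+P_2=0$.

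- Tanh, sigmoid and SiLU have infinitely many simple complex poles, at which $\sigma'$ has double poles. This forces $P_1=0$, and then $\alpha=0$ and $P_2=0$.
- For softplus, differentiate the relation and apply the same pole argument to the sigmoid.
- For GELU, $\sigma(a)=a\Phi(a)$ with $\Phi$ the Gaussian distribution function. The relation reads $(\alpha a+P_1)\Phi+aP_1\Phi'+P_2=0$. Letting $a\to-\infty$ gives $P_2=0$, and $a\to+\infty$ gives $\alpha a+P_1=0$. Hence $P_1=0$ and $\alpha=0$.

**Assumption 1.** Related rank results appear in Grohs and Trödler (2026), and independence of $1,\sigma,\sigma'$ is used in arXiv:2612.50600. We include a direct proof.

**Lemma B.1.** *Let $\mathcal L,\mathcal F$ be finite-dimensional spaces of analytic functions on $\mathbb R^d$, and let $a_0$ be a nonconstant analytic function. There are $\lambda\ne0$ and $b$ such that, for $a=\lambda a_0+b$, the condition*

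$$\alpha\sigma(a)+\ell\sigma'(a)\in\mathcal F,\qquad\alpha\in\mathbb R,\ \ell\in\mathcal L,$$

*implies $\alpha=0$ and $\ell=0$.*

*Proof.* Choose $x_0$ with $\nabla a_0(x_0)\ne0$, put $b=-\lambda a_0(x_0)$, and substitute $x=x_0+\xi/\lambda$. As $\lambda\to\infty$, $a$ tends to the nonzero linear form $\beta(\xi)=\langle\nabla a_0(x_0),\xi\rangle$.

Choose bases $(\ell_i)$ of $\mathcal L$ and $(F_j)$ of $\mathcal F$ adapted to the order of vanishing at $x_0$. The lowest Taylor terms $(\ell_i^0)$ are then linearly independent polynomials, and so are $(F_j^0)$. After multiplication by powers of $\lambda$, the functions $\sigma(a),\ell_i\sigma'(a),F_j$ converge pointwise to

$$\sigma(\beta),\quad\ell_i^0\sigma'(\beta),\quad F_j^0.$$

These limits are linearly independent: restrict a relation to each line on which $\beta$ is nonconstant, and use the hypothesis on $\sigma$. Independence is witnessed by a nonzero determinant of point evaluations, so it persists for large $\lambda$. ∎

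Choose the neurons one at a time, layer by layer. For neuron $i$, let $\mathcal L_i$ be spanned by $1$, its inputs, and the derivatives of its inputs with respect to all earlier parameters. Every first-order change $\delta a_i$ of its pre-activation lies in $\mathcal L_i$.

Apply Lemma B.1 with $\mathcal L=\mathcal L_i$ and with $a_0$ the sum of the neuron's inputs. Take $\mathcal F$ to be spanned by $1$ and by $\sigma(a_j)$ and $\mathcal L_j\sigma'(a_j)$ for all neurons $j$ already chosen. Inductively, every relation

$$c_0+\sum_j\big(\alpha_j\sigma(a_j)+\ell_j\sigma'(a_j)\big)=0,\qquad\ell_j\in\mathcal L_j,\tag{8}$$

is trivial. In particular, $a_0$ is nonconstant at every step. All weights chosen in this way are nonzero. Choose nonzero output weights too.

If a parameter perturbation has $\delta f=0$, each output coordinate gives a relation (8). So the output parameters are unperturbed, and $\delta a_i=0$ in each client's last hidden layer. For a neuron above the first layer, $\delta a_i=0$ is again a relation (8). It shows that this neuron's parameters are unperturbed and that $\delta a_j=0$ in the preceding layer. In the first layer, $\delta a_i$ is affine in $x$, and its coefficients are the parameter perturbations. Hence $\delta\theta=0$.

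**Assumption 2.** For any weights, choose the biases so that all pre-activations at $x=0$ equal one number at which $\sigma'\ne0$. Then $\partial_{x_n}f$ is a fixed nonzero multiple of the product of client $n$'s weight matrices. By the width condition, this can be any $h\times d_n$ matrix. So the stacked $rh\times d$ matrix is arbitrary, and $rh\ge d$.

**Assumption 3.** The column of $J$ for a first-layer weight equals the corresponding feature times the column for that neuron's bias. By Assumption 1, the bias column is nonzero almost everywhere. Thus $J$ determines every feature.

### B.2. Assumption 4 for MLPs

Put $\bar x_n=(x_n,1)$. Write $\theta=(W_1,\dots,W_N,\vartheta)$, where $W_n$ contains the first-layer weights and biases of client $n$. Then

$$f(x;\theta)=G(W_1\bar x_1,\dots,W_N\bar x_N,\vartheta).$$

We use two properties of $G$.

(i) *$G$ is not constant along any nonzero direction.* Such a direction could be realized by changing first-layer biases and $\vartheta$, contrary to Assumption 1.

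(ii) *If $G((\mu_na_n+c_n)_n,\vartheta)=G(a,\vartheta)$ identically, with scalars $\mu_n\ne0$, then all $\mu_n=1$ and $c_n=0$.* To see this, choose $\vartheta$ so that just one first-layer neuron reaches the output, through a path with first weight $\varepsilon$ and nonzero slopes. Differentiating at $\varepsilon=0$ gives $\sigma(\mu a+c)=\sigma(a)$ for that neuron. If $|\mu|\ne1$, iterating this affine map or its inverse toward the fixed point makes $\sigma$ constant. The different limits of $\sigma$ exclude this, and they also exclude reflections and nonzero translations.

Now suppose that $f(\hat x^{(s)};Q\theta+q)=f(x^{(s)};\theta)$ for all $\theta$ and $s\le k$. By (i), the directions along which $f(x;\cdot)$ is constant are exactly those with $\delta\vartheta=0$ and $\delta W_n\bar x_n=0$ for all $n$.

Let $P_s$ be the orthogonal projection onto the orthogonal complement of this space for $x=x^{(s)}$. It fixes $\vartheta$, and projects each row of $W_n$ onto the line through $\bar x_n^{(s)}$. Define $\hat P_s$ in the same way from the vectors $y_n^{(s)}=(\hat x_n^{(s)},1)$. Since $Q$ is orthogonal,

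$$QP_s=\hat P_sQ\quad\text{for all }s.\tag{9}$$

View $\mathbb R^p$ as a module for the operators $P_1,\dots,P_k$. It is a direct sum of one copy of $E_n=\mathbb R^{d_n+1}$ for each row of $W_n$, and of one-dimensional modules on which every $P_s$ is the identity.

Since $k=p\ge d+1$, for generic samples the vectors $\bar x_n^{(s)}$ span $E_n$ and are pairwise nonorthogonal. An operator commuting with their projections has each of them as an eigenvector, and nonorthogonality makes the eigenvalues equal. It is therefore scalar. As the projections are symmetric, $E_n$ is irreducible. The $E_n$ are generically pairwise nonisomorphic, since the traces of $P_1P_2$ on them are nonconstant analytic functions of disjoint variables.

By (9), each hatted module $\hat E_n$ is a direct sum of these irreducible modules. The first projection has rank one on $\hat E_n$ and on every irreducible module, so there is exactly one summand. Since $\dim\hat E_n\ge2$, we get $\hat E_n\cong E_{\pi(n)}$ for some $\pi(n)$. Every $E_j$ must occur, so $\pi$ is a permutation.

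If $O_n:E_{\pi(n)}\to\hat E_n$ is an isomorphism, then $O_n^\top O_n$ commutes with the projections. We can thus scale $O_n$ to be orthogonal. By Schur's lemma, there are invertible matrices $R_n,Q_0$ and nonzero scalars $\lambda_{n,s}$ with

$$Q\theta=\big((R_nW_{\pi(n)}O_n^\top)_n,\ Q_0\vartheta\big),\qquad y_n^{(s)}=\lambda_{n,s}O_n\bar x_{\pi(n)}^{(s)}.$$

Writing $q=((q_n)_n,q_0)$, the assumed identity becomes

$$G(a,\vartheta)=G\big((\lambda_{n,s}R_na_{\pi(n)}+q_ny_n^{(s)})_n,\ Q_0\vartheta+q_0\big).\tag{10}$$

Compare (10) for two values of $s$. By (ii), both $\lambda_{n,s}=\lambda_n$ and $q_ny_n^{(s)}$ are independent of $s$.

The vectors $y_n^{(s)}$ and $\bar x_{\pi(n)}^{(s)}$ have last coordinate one and span their spaces. So the last row of $\lambda_nO_n$ is $(0,\dots,0,1)$. It follows that $|\lambda_n|=1$ and $\lambda_nO_n=\operatorname{diag}(U_n,1)$ with $U_n$ orthogonal. By spanning, $q_ny$ is also the same for all $y$ with last coordinate one.

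Put $(\gamma x)_n=U_nx_{\pi(n)}$. Then $\hat x^{(s)}=\gamma x^{(s)}$, and (10) gives $f(\gamma x;Q\theta+q)=f(x;\theta)$ for all $x$ and $\theta$. This proves Assumption 4. Applying the argument to an arbitrary symmetry shows that it has this form, because an affine map is determined by $k\ge d+1$ generic points. ∎

### B.3. Polynomial networks

Here $x_j$ denotes the $j$th scalar feature. The entries of $\phi$ are linearly independent, and $J$ displays $\phi(x)$. This gives Assumptions 1 and 3. At $x=0$, the matrix $\partial_xf$ is arbitrary, which gives Assumption 2.

For Assumption 4, compare the linear parts of $f(\hat x^{(s)};QW+q)=f(x^{(s)};W)$. Since $Q$ is orthogonal, the families $\phi(\hat x^{(s)})$ and $\phi(x^{(s)})$ have equal Gram matrices. The latter generically spans $\mathbb R^{dD+1}$. Thus $\phi(\hat x^{(s)})=O\phi(x^{(s)})$ for an orthogonal $O$, and then $QW=OW$ and $q=0$.

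Let $\mathcal V$ be the span of the entries of $\phi$. The image of $\phi$ is defined by fixing the constant entry and by the quadratic relations $x_j^{i+1}=x_j\cdot x_j^i$. Substituting $O\phi(x)$ into these relations gives polynomials in the span of $\mathcal V\cdot\mathcal V$. This space has dimension at most $(dD+1)^2\le k$, so evaluation at $k$ generic points is injective on it. The relations therefore hold identically, and $O\phi(x)=\phi(\gamma x)$ for a polynomial map $\gamma$.

Each $\gamma_j^D$ lies in $\mathcal V$, so it has degree at most $D$ and no mixed monomials. Since $D\ge2$, $\gamma_j$ is affine in at most one variable. Every variable must occur because $O$ is invertible. Hence $\gamma_j(x)=\alpha_jx_{\pi(j)}+\beta_j$ for a permutation $\pi$.

Finally, $\langle\phi(\gamma x),\phi(\gamma y)\rangle=\langle\phi(x),\phi(y)\rangle$. Comparing the coefficients of $x_{\pi(j)}^Dy_{\pi(j)}^D$ and $x_{\pi(j)}^Dy_{\pi(j)}^{D-1}$ gives $\alpha_j=\pm1$ and $\beta_j=0$. This proves Assumption 4 and, as in B.2, the description of all symmetries. ∎

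## C. Proof of Lemma 3.1

Any $2k$ consecutive rounds contain a whole epoch or $k$ rounds of one epoch. So they use at least $k$ distinct samples when $M\ge k$. In a cyclic schedule every gap uses all samples, and therefore every set of $k$ samples is a seed.

For reshuffling, each epoch is an independent uniform permutation cut into batches. The number of stretches to check is independent of $M$, and their samples are independent of the first $r$ epochs. It suffices to show that a fixed set $\mathcal A$ of $k$ samples is a seed with probability $1-o(1)$.

Put $\varepsilon=1/\log M$ and $m=\lceil M^{1/3}\rceil$. Call a sample *early* if it is among the first $\varepsilon M$ positions in each of the first $r$ epochs. Define *late* in the same way with the last positions. The following statements about these epochs hold with probability $1-o(1)$.

1. No member of $\mathcal A$ is among the first or last $2\varepsilon M$ positions of an epoch. The failure probability is $O(\varepsilon)$.
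2. No sample is among the last $2m$ positions of one epoch and the first $2m$ of the next. The failure probability is $O(m^2/M)$.
3. In each epoch, the first $m$ positions contain $k$ early samples and the last $m$ contain $k$ late samples. Given that epoch, each count is a sum of pairwise negatively correlated indicators, with total mean $(1+o(1))m\varepsilon^{r-1}\to\infty$. Chebyshev's inequality applies.

Take $M$ large enough that $m$ and $\varepsilon M$ exceed the batch size. By statement 1, $\mathcal A$ resolves all early and late samples. By statement 2, every gap contains the last $m$ positions of one epoch or the first $m$ of the next. By statement 3, the early and late samples then resolve all the others. ∎

## D. Proof of Theorem 5.4

Condition on the labels, which take finitely many values. The gradients $u$ are analytic in $z$, the server's initial weights and its learning rate $\eta_0$. It suffices to find one point with $\eta_0=0$ at which the derivative of $u$ in the server's weights is surjective. A maximal minor is then nonzero for all but countably many $\eta_0$. For these values, the map to $(z,u)$ is a submersion somewhere and pulls null sets back to null sets.

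The *jet* of a function at a list of points consists of its values and gradients there. Let $\sigma_0$ be the server's activation. At distinct points, the jets of the neurons $\sigma_0(\langle w,\cdot\rangle+b)$ span all jets. Indeed, differentiating in $w$ at zero shows that a linear functional annihilating them annihilates the jets of all polynomials, since no derivative of $\sigma_0$ vanishes identically. Such a functional is zero by Hermite interpolation.

Set $\eta_0=0$ and $V_t=\sum_{i\le t}|\mathcal B_i|$. By induction on $t$, we construct a point at which:

- all but the first $(h+1)V_t$ neurons have zero outgoing weights;
- the jets of these first neurons form a basis at the embeddings of rounds $1,\dots,t$;
- the derivative of $(u_1,\dots,u_t)$ in their outgoing weights is surjective.

The case $t=0$ is empty. Suppose that the three properties hold for $t$.

No two embeddings coincide identically as functions of $(z,u)$. For different samples, this follows from Assumption 2 at $u=0$. For two visits of one sample, the later embedding has derivative $-JJ^\top$ in the earlier gradient at $u=0$, and this is generically nonzero. By the third property, small changes of $z$ and the outgoing weights move $(z,u_1,\dots,u_t)$ through an open set. We can therefore make all embeddings through round $t+1$ distinct while keeping the three properties.

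Choose the incoming weights and biases of the next $(h+1)|\mathcal B_{t+1}|$ neurons so that the jets extend to a basis. Their outgoing weights are zero, so the run is unchanged.

We can now perturb the first logit with zero jet at the earlier embeddings, and with zero value and arbitrary gradient at the new ones. To first order, this leaves $u_1,\dots,u_t$ and the new embeddings unchanged. It changes $u_{t+1,s}$ by a nonzero multiple of the prescribed gradient, because the cross-entropy loss has nonzero derivative in every logit. This gives surjectivity through round $t+1$ and completes the induction. ∎
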